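\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{method}{Algorithm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimum-entropy methods for structured nonconvex sums:\\ evaluation complexity below the H\"older rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations are needed to find an approximate stationary point of a nonconvex function $f=g+\sum_{i=1}^m w_iu_i$. Here $\nabla^2g$ is Lipschitz continuous, $\sum_i|w_i|$ is bounded, and the Hessians of the $u_i$ are only $\nu$-H\"older continuous. Only $f$ itself can be evaluated, and none of our bounds depends on $m$.

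Suppose first that $u_i=u(\cdot\,;a_i)$, where the loss $u$ is known and its Hessian is also H\"older continuous in the unknown, bounded data $a_i\in\bR^q$. For every $\nu>0$ we find an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with $\cO(\epsilon^{-3/2})+\tO(q\epsilon^{\nu-1})$ evaluations. For fixed $q$ this is the optimal rate of the Lipschitz case, whereas the bound for Newton-CG methods is $\cO(\epsilon^{-(2+\nu)/(2\nu)})$. If $g=0$ and the gradient of the loss is merely Lipschitz continuous, then $\tO(q^{1/3}\epsilon^{-4/3})$ values and gradients yield an $\epsilon$-stationary point in the initial level set. From a recent fixed-dimension lower bound we deduce that, for a worst-case loss and $\ln(1/\epsilon)\lesssim q\le\epsilon^{-2}$, this is optimal up to logarithms among deterministic methods.

Suppose next that the $u_i$ are unknown ridge functions of known, bounded, smooth features. Then we obtain bounds that involve no dimension at all. They include $\tO(\epsilon^{-3/2})$ for second-order stationarity when $\nu\ge1/2$. For generalized linear models with $g=0$ and a bounded level set, they give between $\tO(\epsilon^{-5/3})$ (for $\nu=0$) and $\tO(\epsilon^{-4/3})$ (for $\nu=1$) values and gradients. All bounds count evaluations only. The computation between evaluations can be exponentially expensive.
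\end{abstract}

\section{Introduction}

This paper concerns the nonconvex problem
\begin{equation}\label{prob}
\min_{x\in\bR^n} f(x):=g(x)+h(x),\qquad h(x)=\sum_{i=1}^m w_iu_i(x),
\end{equation}
where $g$ has a Lipschitz continuous Hessian and the $u_i$ are less smooth. Two instances, with $p=2+\nu\in(2,3]$, are infeasibility detection and the training of a rectified power unit (RePU) with a smooth loss $\varphi$:
\begin{equation}\label{examples}
\frac1m\sum_{i=1}^m\big(x^TA_ix+b_i^Tx+c_i\big)_+^p,\qquad\qquad \frac1m\sum_{i=1}^m\varphi\big((a_i^Tx)_+^p-b_i\big).
\end{equation}
We seek an $\epsilon_g$-first-order stationary point (FOSP), meaning $\|\nabla f(x)\|\le\epsilon_g$, or an $(\epsilon_g,\epsilon_H)$-second-order stationary point (SOSP), which also satisfies $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. We work in the usual black-box model: a method may evaluate $f$ and its derivatives, but not $g$ or an individual $u_i$.

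The evaluation complexity of unstructured problems is by now well understood. With a Lipschitz Hessian, cubic regularization finds an $(\epsilon,\sqrt\epsilon)$-SOSP in $\cO(\epsilon^{-3/2})$ evaluations \cite{NP}, and this is optimal \cite{CDHS}. With a Lipschitz gradient and Hessian and a first-order oracle, the optimal order for an $\epsilon$-FOSP is $\epsilon^{-7/4}$ \cite{ZWZ,Zhou}. With only a Lipschitz gradient it is $\epsilon^{-2}$ \cite{CDHS}, already in dimension seven \cite{GD7}. For a $\nu$-H\"older Hessian, He, Huang and Lu \cite{HHL} gave Newton-CG methods that take
\begin{equation}\label{holder}
\cO\big(\epsilon_g^{-(2+\nu)/(1+\nu)}+\epsilon_H^{-(2+\nu)/\nu}\big)
\end{equation}
iterations for an SOSP, and $\tO(\epsilon_g^{-(4+3\nu)/(2+2\nu)})$ gradients and Hessian-vector products for an FOSP. The first exponent in \eqref{holder} is also attained in \cite{GN,ZZH}, and it is sharp for a broad class of second-order methods \cite{CGT}.

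The test problems of \cite{HHL} are those in \eqref{examples}. Their Hessians are in general no better than $\nu$-H\"older, so it is natural to expect \eqref{holder} to be their true complexity. We show that it is not. In an average of many terms, the error of the Taylor model can be predicted from the errors seen at earlier iterations, even though the terms are never observed. Our methods fit a distribution over possible terms to the observed errors and add the predicted error to the Taylor model. They can then take much longer steps than the H\"older condition permits.

Our contributions are the following, with problem constants suppressed.
\begin{itemize}
\item Let $u_i=u(\cdot\,;a_i)$ with a known loss $u$ and unknown data $a_i\in\bR^q$ (Assumption~\ref{as:loss}). For \emph{every} $\nu\in(0,1]$ we find an $(\epsilon,\sqrt\epsilon)$-SOSP in $\cO(\epsilon^{-3/2})+\tO(q\epsilon^{\nu-1})$ evaluations (Theorem~\ref{thm:loss2}). The H\"older exponent disappears from the leading term, which is optimal.
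\item If $g=0$ and the known loss only has a Lipschitz gradient, we find an $\epsilon$-FOSP in the initial level set with $\tO(q^{1/3}\epsilon^{-4/3})$ values and gradients. For a worst-case loss and deterministic methods, both exponents are optimal when $\ln(1/\epsilon)\lesssim q\le\epsilon^{-2}$ (Theorem~\ref{thm:loss1}). The lower bound is a reduction from \cite{GD7}.
\item Let $u_i(x)=\phi_i(a_i^T\Phi(x))$ with unknown $\phi_i$ and $a_i$ and a known, bounded, smooth map $\Phi$ (Assumption~\ref{as:ridge}). We obtain bounds independent of $n$, $m$ and $q$. For $\nu\ge1/2$, an $(\epsilon,\sqrt\epsilon)$-SOSP costs $\tO(\epsilon^{-3/2})$ evaluations (Theorem~\ref{thm:ridge2}). If $g=0$, an $\epsilon$-FOSP costs $\tO(\epsilon^{-(2+2\nu)/(1+2\nu)})$ values and gradients. This improves to $\tO(\epsilon^{-(5-\nu)/3})$ when $\Phi$ is affine and $\nu\le1/2$ (Theorem~\ref{thm:ridge1}).
\end{itemize}

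Two limitations apply throughout. First, these are results on evaluation complexity. Our methods optimize over exponentially large or infinite dictionaries, so they are not practical replacements for Newton-CG, and we report no experiments. Second, our constants involve the total weight $\sum_i|w_i|$ of the normalized terms, which can be much larger than the H\"older constant of $\nabla^2f$.

Several earlier ideas are used below. Singular terms that are \emph{known} can be kept in the model without loss of complexity \cite{CTW}, and statistical preconditioning corrects a Taylor model with a \emph{sample} of the terms \cite{HXBBM}. Neither kind of access is available here. Online learning of a quadratic model appears in \cite{JMP}, and \cite{ABSZ} obtains $\tO(n^{1/3}\epsilon^{-3/2}+n)$ gradients by reusing Hessians. A small Hessian trace is exploited in \cite{LZXYF}. These three works assume a Lipschitz Hessian for their nonconvex bounds. Maintaining a hypothetical data distribution and revising it only after a wrong prediction comes from private multiplicative weights \cite{HR,Ullman}. Our entropy update is that of totally corrective boosting \cite{WLR}. The dimension-free construction draws on Gaussian perturbation of weight vectors \cite{LST} and on chaining in online regression \cite{GG}.

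Section~\ref{sec:as} contains notation and assumptions. Section~\ref{sec:loss} presents the method and its complexity for a known loss, and Section~\ref{sec:ridge} presents the dimension-free version. The proofs are in Section~\ref{sec:proof}.

\section{Notation and assumptions}\label{sec:as}

The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm of a multilinear map. From here on, $C$ and $\cO(\cdot)$ involve only absolute constants, and $\tO(\cdot)$ also hides logarithms of the problem constants and tolerances. For a probability density $\rho$ with respect to a probability measure $\pi$, we write $\KL(\rho)=\int\rho\ln\rho\,d\pi\ge0$. An \emph{evaluation of order} $\ell\in\{1,2\}$ returns $f$ and its derivatives up to order $\ell$ at one point.

\begin{assumption}\label{as:basic}
There are constants $\Delta,V,L\ge1$ such that the following hold.
\begin{enumerate}[{\rm(a)}]
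\item $f$ is $\ell$ times continuously differentiable, and $f(x^0)-\inf f\le\Delta$.
\item The representation \eqref{prob} holds with $\sum_i|w_i|\le V$ on an open set $\Omega$ that contains every point within distance $1$ of $\cL:=\{x:f(x)\le f(x^0)\}$.
\item If $\ell=2$, then $\nabla^2g$ is $L$-Lipschitz on $\Omega$. If $\ell=1$, then $g=0$.
\end{enumerate}
\end{assumption}

In addition, we impose one of two structural assumptions.

\begin{assumption}[known loss]\label{as:loss}
$u_i=u(\cdot\,;a_i)$, where $a_i$ lies in a subset $\mathcal A$ of the unit ball of $\bR^q$. There are $\kappa\ge1$ and $\nu\in(0,1]$ such that, for all $x,x'\in\Omega$ and $a,a'\in\mathcal A$,
\begin{align*}
\|\nabla_x^2u(x;a)-\nabla_x^2u(x';a')\|&\le\|x-x'\|^\nu+\kappa\|a-a'\|^\nu&&\text{if }\ell=2,\\
\|\nabla_xu(x;a)-\nabla_xu(x';a')\|&\le\|x-x'\|+\kappa\|a-a'\|&&\text{if }\ell=1.
\end{align*}
\end{assumption}

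\begin{assumption}[ridge functions]\label{as:ridge}
$u_i(x)=\phi_i(a_i^T\Phi(x))$ with $\|a_i\|\le1$, and the following hold.
\begin{enumerate}[{\rm(a)}]
\item $\Phi:\Omega\to\bR^q$ is $C^3$, and $\|D^j\Phi\|\le1$ on $\Omega$ for $j=0,1,2,3$.
\item For some $\nu\in[0,1]$, each $\phi_i\in C^2[-1,1]$ satisfies $|\phi_i'|\le1$, $|\phi_i''|\le1$ and $|\phi_i''(t)-\phi_i''(t')|\le|t-t'|^\nu$.
\end{enumerate}
\end{assumption}

A method knows the constants, together with $(u,\mathcal A)$ or $\Phi$. It does not know $g$, $m$, $w_i$, $a_i$ or $\phi_i$.

\begin{remark}
The unit bounds are normalizations, with the scale absorbed by $V$. Suppose that $\cL$ is bounded, as in \cite{HHL}, and let $\Omega$ be a ball of radius $R\ge1$ about the origin.
\begin{enumerate}[(i)]
\item For bounded data, both problems in \eqref{examples} satisfy Assumption~\ref{as:loss} with $\nu=p-2$ after rescaling. So does a RePU network of any depth with a smooth loss. In that case $q$ is the length of one training sample, not the number of trainable parameters.
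\item Both problems also satisfy Assumption~\ref{as:ridge}. For the first, take $\Phi(x)=\frac13(1,x/R,xx^T/R^2)$ and $\phi_i(t)=t_+^p/(p(p-1))$. This gives $\sum_i|w_i|=\cO\big(\frac1m\sum_i(|c_i|+R\|b_i\|+R^2\|A_i\|_F)^p\big)$. For the second, or any generalized linear model of the same smoothness, take $\Phi(x)=x/R$.
\end{enumerate}
\end{remark}

\section{A minimum-entropy method for problem \eqref{prob}}\label{sec:loss}

In this section we describe the method for a general dictionary, and then apply it to a known loss.

Fix a tolerance $\epsilon\in(0,1/2]$ and a radius $s\in(0,1]$, and put $\delta=\epsilon/16$. For a function $u$, let $T_xu(d)$ be its Taylor polynomial of order $\ell$ at $x$, and let
\[
\cR_xu(d)=u(x+d)-T_xu(d),\qquad\|d\|\le s.
\]
A \emph{test at} $d$, where $\|d\|\le s$, is a linear functional $\Lambda$ of one of the forms
\[
\Lambda u=u(d)/\|d\|\ \ (\text{if }d\ne0),\qquad\Lambda u=v^T\nabla u(d),\qquad\Lambda u=s\,v^T\nabla^2u(d)v\ \ (\text{if }\ell=2),
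\]
with $\|v\|=1$. One evaluation at $x+d$ determines all tests of $f(x+\cdot)$ at $d$.

A \emph{dictionary} has finitely many layers $j$. Layer $j$ consists of a probability space $(\Theta_j,\pi_j)$, a convex set $\cP_j$ of probability densities, and \emph{atoms} $A^k_{j,\theta}$ for $\theta\in\Theta_j$. The atoms are functions on the ball of radius $s$ about the iterate $x^k$, and they may depend on $x^0,\dots,x^k$. Each $\rho=(\rho_j)\in\cP:=\prod_j\cP_j$ defines the model
\[
M^k_\rho(d)=T_{x^k}f(d)+\sum_j\int\cR_{x^k}A^k_{j,\theta}(d)\,\rho_j(\theta)\,d\pi_j(\theta).
\]
We call the dictionary \emph{admissible} with constants $B_j,K_j>0$ if it has two properties.
\begin{enumerate}[(D1)]
\item Each model is $C^\ell$ and may be differentiated under the integral. Moreover, $\int(\Lambda\cR_{x^k}A^k_{j,\theta})^2\rho_j\,d\pi_j\le B_j^2$ for all $k$, all $\rho_j\in\cP_j$ and all tests $\Lambda$.
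\item For every finite initial part of a run there is $\rho^*\in\cP$ with $\KL(\rho_j^*)\le K_j$ for all $j$, such that $|\Lambda(f(x^k+\cdot)-M^k_{\rho^*})|\le\delta$ for all iterations $k$ in that part and all tests $\Lambda$.
\end{enumerate}
Given these constants, define
\[
\cE(\rho)=\sum_j\frac{B_j}{\sqrt{K_j}}\KL(\rho_j),\qquad\Gamma=\sum_jB_j\sqrt{K_j}.
\]
To \emph{select} $\rho$ from a set $\mathcal C$ means to take any $\rho\in\mathcal C$ with $\cE(\rho)\le\inf_{\mathcal C}\cE+\delta^2/(16\Gamma)$.

\begin{method}[minimum-entropy method]\label{alg}
Set $\mathcal C=\cP$ and select $\rho$ from $\mathcal C$. For $k=0,1,2,\dots$, compute
\[
d^k\in\mathop{\rm argmin}_{\|d\|\le s}\Big\{M^k_\rho(d)+\frac{\epsilon s}{4}\Big(\frac{\|d\|}{s}\Big)^{\ell}\Big\},
\]
evaluate $f$ at $x^k+d^k$, and carry out the first applicable step.
\begin{itemize}
\item \textbf{Update.} Suppose some test $\Lambda$ at $d^k$ has $|\Lambda(f(x^k+\cdot)-M^k_\rho)|>2\delta$. Replace $\mathcal C$ by
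\[
\{\rho'\in\mathcal C:|\Lambda(f(x^k+\cdot)-M^k_{\rho'})|\le\delta\},
\]
select a new $\rho$ from $\mathcal C$, and set $x^{k+1}=x^k$.
\item \textbf{Move.} If $\|d^k\|=s$, set $x^{k+1}=x^k+d^k$.
\item \textbf{Stop.} Otherwise, output $x^k+d^k$.
\end{itemize}
\end{method}

The constraints defining $\mathcal C$ are kept when the iterate moves. The next theorem therefore bounds the number of updates over the whole run, rather than at each iterate. The theorems of this section are proved in Section~\ref{sec:proof1}.

\begin{theorem}[{\bf well-definedness and basic complexity}]\label{thm:basic}
Suppose that Assumption~\ref{as:basic}(a) holds and the dictionary is admissible. Then Algorithm~\ref{alg} is well defined and stops after at most
\begin{equation}\label{master}
2+\frac{8\Delta}{\epsilon s}+\frac{2^{11}\,\Gamma^2}{\epsilon^2}
\end{equation}
evaluations. Its output is an $\epsilon$-FOSP in $\cL$ if $\ell=1$, and an $(\epsilon,\epsilon/s)$-SOSP if $\ell=2$.
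\end{theorem}

For a known loss we use a single layer. Let $\mathcal N\subset\mathcal A$ be an $\eta$-net of $\mathcal A$ with at most $(3/\eta)^q$ points. We take $\eta=\epsilon/(64V\kappa)$ if $\ell=1$, and $\eta=(\epsilon/(64V\kappa))^{1/\nu}$ if $\ell=2$. The \emph{net dictionary} has the atoms $\pm Vu(\cdot\,;a)$ for $a\in\mathcal N$, with $\pi$ uniform and all densities allowed.

\begin{theorem}\label{thm:loss2}
Suppose that Assumptions~\ref{as:basic} and \ref{as:loss} hold with $\ell=2$. Given $\epsilon_g,\epsilon_H\in(0,1/2]$, set
\begin{equation}\label{eps-s}
\epsilon=\min\{\epsilon_g,\epsilon_H^2/(32L)\},\qquad s=(\epsilon/(32L))^{1/2}.
\end{equation}
Then Algorithm~\ref{alg} with the net dictionary finds an $(\epsilon_g,\epsilon_H)$-SOSP in
\[
\cO\Big(\Delta L^{1/2}\epsilon_g^{-3/2}+\Delta L^2\epsilon_H^{-3}+\nu^{-1}qV^2\epsilon^{\nu-1}\ln(V\kappa/\epsilon)\Big)
\]
second-order evaluations.
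\end{theorem}

\begin{remark}\label{rem:opt}
\begin{enumerate}[(i)]
\item For an $(\epsilon,\sqrt\epsilon)$-SOSP and the powers $p=2.25$, $2.5$ and $2.75$ tested in \cite{HHL}, the exponent of $1/\epsilon$ in \eqref{holder} is $9/2$, $5/2$ and $11/6$. In Theorem~\ref{thm:loss2} it is $3/2$ in each case.
\item Taking $h=0$ shows that the class contains every function with an $L$-Lipschitz Hessian and initial gap at most $\Delta$. By \cite{CDHS}, every method, deterministic or randomized, then needs $\Omega(\Delta L^{1/2}\epsilon_g^{-3/2})$ evaluations when $n$ is unrestricted. So for $\epsilon_H\ge\sqrt{L\epsilon_g}$ and fixed $q$, $V$, $\kappa$ and $\nu$, the bound is optimal as $\epsilon_g\to0$.
\end{enumerate}
\end{remark}

Our next theorem needs no Hessian, and it comes with a matching lower bound.

\begin{theorem}\label{thm:loss1}
Consider the problems satisfying Assumptions~\ref{as:basic} and \ref{as:loss} with $\ell=1$.
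\begin{enumerate}[{\rm(i)}]
\item {\bf(upper bound)} For a suitable $s$, Algorithm~\ref{alg} with the net dictionary finds an $\epsilon$-FOSP in $\cL$ in
\[
\cO\Big(\Delta/\epsilon+(V\Delta)^{2/3}\big(q\ln(V\kappa/\epsilon)\big)^{1/3}\epsilon^{-4/3}\Big)
\]
first-order evaluations.
\item {\bf(lower bound)} There are absolute constants $c,C>0$ with the following property. For all sufficiently small $\epsilon$ and all $q\ge C\ln(1/\epsilon)$, there is a loss $(u,\mathcal A)$ with $n=7$ and $\kappa=1/\epsilon$ such that every deterministic method needs more than
\[
c\min\{q^{1/3}\epsilon^{-4/3},\epsilon^{-2}\}/\ln(1/\epsilon)
\]
evaluations to find an $\epsilon$-FOSP in $\cL$, on some problem with this loss and $V=\Delta=1$.
\end{enumerate}
\end{theorem}

\section{A dimension-free method for problem \eqref{prob}}\label{sec:ridge}

In the examples \eqref{examples}, $q$ grows with $n$. Under Assumption~\ref{as:ridge} we now remove the dependence on $q$, and we no longer require the loss to be known.

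The dictionary has one layer for each scale $\sigma_j=2^{-j}$, $0\le j\le J$. Here $J\ge0$ is the least integer with
\begin{equation}\label{defJ}
C_1Vs^{\ell-1}\sigma_J^{2+\nu-\ell}\le\delta/2.
\end{equation}
The absolute constants $C_0$ and $C_1$ are fixed in Lemmas~\ref{lem:scales} and \ref{lem:dict}. Layer $j$ has to track $a_i^T\Phi(x)$ only to accuracy $\sigma_j$. It does so with a blurred copy $\alpha$ of $a_i$, which suffices within distance $r_j$ of an anchor point, together with one scalar offset per anchor. The radius $r_j\ge\max\{2s,\sigma_j\}$ balances the entropy of these two parts. We now give the details, writing $\sigma=\sigma_j$ and $r=r_j$.

\emph{Anchors.} The first anchor is $z_1=\Phi(x^0)$. Whenever $\Phi(x^k)$ is more than $r/2$ away from the current anchor, it becomes the next anchor. Put $P=8\Delta/\epsilon$. Let $E_j=1$ if $r\ge4$, and $E_j=1+\lfloor2P/r\rfloor$ otherwise. We will see that at most $E_j$ anchors are used.

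\emph{Parameters.} A parameter is a tuple $\theta=(\omega,\xi,\alpha,\beta)$. Here $\omega\in[0,1)$, $\alpha\in\bR^q$, $\beta\in\bR^{E_j}$, and $\xi=(\xi_b)_{b\in\mathbb Z}$ is a sequence of signs with period $4/\sigma$. Under $\pi_j$ the four parts are independent, $\omega$ and $\xi$ are uniform, and
\[
\alpha\sim N\big(0,(\sigma^2/r^2+1/q)I\big),\qquad\beta\sim N\big(0,(\sigma^2+1)I\big).
\]
The set $\cP_j$ consists of the densities under which $\bE(\alpha^Tv)^6\le76$ for all $\|v\|\le1$.

\emph{Atoms.} Let $S_\theta$ be the right-continuous step function with $S_\theta(0)=0$ and a jump $\xi_b$ at $b+\omega$ for each $b\in\mathbb Z$. Let $F_\theta(t,y)=\bE_\zeta S_\theta(t+\sqrt y\,\zeta)$, where $\zeta\sim N(0,1)$. If $z_e$ is the current anchor, then
\begin{equation}\label{atom}
A^k_{j,\theta}(x)=C_0V\sigma^{2+\nu}\,F_\theta\Big(\frac{\beta_e+\alpha^T(\Phi(x)-z_e)}{\sigma},\ 2-\frac{\|\Phi(x)-z_e\|^2}{r^2}\Big).
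\end{equation}
We call this the \emph{Gaussian dictionary}. The two theorems below are proved in Section~\ref{sec:proof2}.

\begin{theorem}\label{thm:ridge2}
Suppose that Assumptions~\ref{as:basic} and \ref{as:ridge} hold with $\ell=2$ and $\nu\in[1/2,1]$. Let $\epsilon$ and $s$ be given by \eqref{eps-s}, and let $r_j=\max\{2s,(P\sigma_j^2)^{1/3}\}$. Then Algorithm~\ref{alg} with the Gaussian dictionary finds an $(\epsilon_g,\epsilon_H)$-SOSP in
\[
\cO\big(\Delta L^{1/2}\epsilon_g^{-3/2}+\Delta L^2\epsilon_H^{-3}\big)+\tO\big(V^2\Delta^{2/3}\epsilon^{\nu-2}+V^4\epsilon^{-1}\big)
\]
second-order evaluations.
\end{theorem}

For affine $\Phi$, $\ell=1$ and small $\nu$, it pays to explore new directions reluctantly. The \emph{subspace variant} of Algorithm~\ref{alg} keeps a subspace $\mathcal S$, initially $\{0\}$, and restricts all steps $d$ and test directions $v$ to $\mathcal S$. When it reaches \textbf{Stop} at $x=x^k+d^k$, it outputs $x$ if $\|\nabla f(x)\|\le2\epsilon$. Otherwise it does the following.
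\begin{enumerate}[(1)]
\item It lets $v$ be the normalized component of $-\nabla f(x)$ orthogonal to $\mathcal S$, and adds $v$ to $\mathcal S$.
\item It tries $t=\epsilon/V,2\epsilon/V,4\epsilon/V,\dots$ until the inequality
\begin{equation}\label{ls}
f(x+tv)\le f(x)-t\epsilon/2
\end{equation}
fails. It continues from $x^{k+1}=x+tv$ with the last successful $t$, keeping $\mathcal C$ and $\rho$.
\end{enumerate}
This variant builds the Gaussian dictionary in dimension $\bar q=1+\lfloor2\sqrt{V\Delta}/\epsilon\rfloor$ instead of $q$. To do so, it applies the Gram--Schmidt process to $\Phi(x^0),D\Phi\,v_1,D\Phi\,v_2,\dots$, where $v_1,v_2,\dots$ are the added directions. It then replaces $\Phi(x)$ by its coordinates in the resulting basis, padded with zeros.

\begin{theorem}\label{thm:ridge1}
Suppose that Assumptions~\ref{as:basic} and \ref{as:ridge} hold with $\ell=1$, and use the Gaussian dictionary with $r_j=4$.
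\begin{enumerate}[{\rm(i)}]
\item With $s=\epsilon^{1/(1+2\nu)}$, Algorithm~\ref{alg} finds an $\epsilon$-FOSP in $\tO\big((\Delta+V^2)\,\epsilon^{-(2+2\nu)/(1+2\nu)}\big)$ first-order evaluations.
\item Suppose also that $\Phi$ is affine and $\nu\le1/2$. With $s=\epsilon^{(2-\nu)/3}$, the subspace variant finds a $2\epsilon$-FOSP in $\tO\big((\Delta+V^{5/2}\Delta^{1/2})\,\epsilon^{-(5-\nu)/3}\big)$ first-order evaluations.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Taking $\Phi=0$ shows that Theorem~\ref{thm:ridge2} is optimal in the sense of Remark~\ref{rem:opt}(ii), up to logarithms when $\nu=1/2$.
\item For generalized linear models with a bounded level set, the exponents of $1/\epsilon$ for an $\epsilon$-FOSP compare as follows.
\begin{center}
\begin{tabular}{l|ccc}
&$\nu=0$&$\nu=1/2$&$\nu=1$\\\hline
Gradients and Hessian-vector products in \cite{HHL}&$2$&$11/6$&$7/4$\\
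Newton-CG iterations in \cite{HHL}&$2$&$5/3$&$3/2$\\
Values and gradients in Theorem~\ref{thm:ridge1}&$5/3$&$3/2$&$4/3$
\end{tabular}
\end{center}
In particular, when $V$ and $\Delta$ are bounded, no such model can realize the lower bounds $\epsilon^{-2}$ (for $\nu=0$) or $\epsilon^{-7/4}$ and $\epsilon^{-3/2}$ (for $\nu=1$).
\item We do not know whether the exponents in Theorem~\ref{thm:ridge1}, or the threshold $\nu=1/2$ in Theorem~\ref{thm:ridge2}, are sharp.
\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{sec:proof}

We begin with two lemmas that are used throughout. The first bounds the tests of a Taylor remainder.

\begin{lemma}\label{lem:taylor}
Let $\Lambda$ be a test at $d$. There are vectors $v_1,\dots,v_\ell$ of norm at most $1$ and a nonnegative measure $\mu$ of mass at most $1$ such that, for every $u$ that is $C^\ell$ on the ball of radius $s$ about $x$,
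\begin{equation}\label{rep}
\Lambda\cR_xu=s^{\ell-1}\int_{[0,1]}\big(D^\ell u(x+td)-D^\ell u(x)\big)[v_1,\dots,v_\ell]\,d\mu(t).
\end{equation}
Now let $u$ be a random $C^{\ell+1}$ function. Suppose that at every point of the ball, its $i$th derivatives along fixed unit vectors have $L^2$ norm at most $U_i$. Then
\begin{equation}\label{L2}
\|\Lambda\cR_xu\|_{L^2}\le\min\{2s^{\ell-1}U_\ell,\ s^\ell U_{\ell+1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $Y(t)=D^\ell u(x+td)-D^\ell u(x)$. For $\ell=1$, the value and gradient tests of $\cR_xu$ equal $\int_0^1Y(t)[d/\|d\|]\,dt$ and $Y(1)[v]$. For $\ell=2$, the three tests equal
\[
\int_0^1(1-t)Y(t)[d,d/\|d\|]\,dt,\qquad\int_0^1Y(t)[d,v]\,dt,\qquad sY(1)[v,v].
\]
Since $\|d\|\le s$, this proves \eqref{rep}. Minkowski's inequality gives the first bound in \eqref{L2}. It gives the second after we write $Y(t)$ as an integral of $D^{\ell+1}u$.
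\end{proof}

The second lemma shows that $\cE$ is strongly convex with respect to the tests.

\begin{lemma}\label{lem:convex}
Suppose that (D1) holds and that $\rho,\rho'\in\cP$ have finite $\cE$. Then for every $k$ and every test $\Lambda$,
\[
|\Lambda(M^k_\rho-M^k_{\rho'})|^2\le8\Gamma\Big[\frac{\cE(\rho)+\cE(\rho')}2-\cE\Big(\frac{\rho+\rho'}2\Big)\Big].
\]
\end{lemma}

\begin{proof}
Let $I_j=\frac12\KL(\rho_j)+\frac12\KL(\rho_j')-\KL(\frac12(\rho_j+\rho_j'))$. We apply the inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ with $t=(\rho_j-\rho_j')/(\rho_j+\rho_j')$ and obtain
\[
I_j\ge\frac14\int\frac{(\rho_j-\rho_j')^2}{\rho_j+\rho_j'}\,d\pi_j.
\]
Put $X_j(\theta)=\Lambda\cR_{x^k}A^k_{j,\theta}$. By the Cauchy--Schwarz inequality and (D1),
\[
\Big|\int X_j(\rho_j-\rho_j')\,d\pi_j\Big|^2\le4I_j\int X_j^2(\rho_j+\rho_j')\,d\pi_j\le8B_j^2I_j.
\]
The lemma follows because $\big(\sum_jB_j\sqrt{I_j}\big)^2\le\Gamma\sum_jB_jI_j/\sqrt{K_j}$.
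\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:loss}}\label{sec:proof1}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Consider an iteration that is not an update. Every test at $d^k$ then has error at most $2\delta=\epsilon/8$. Comparing $d^k$ with $d=0$ in the subproblem gives
\[
f(x^k+d^k)\le f(x^k)-\frac{\epsilon s}4\Big(\frac{\|d^k\|}s\Big)^\ell+\frac\epsilon8\|d^k\|.
\]
So each move lowers $f$ by at least $\epsilon s/8$. Hence all iterates lie in $\cL$, and there are at most $8\Delta/(\epsilon s)$ moves. These two facts do not use admissibility. If $\ell=1$, the inequality also places the output in $\cL$.

At the final iteration $d^k$ is an interior minimizer. Thus $\|\nabla M^k_\rho(d^k)\|\le\epsilon/2$, and $\nabla^2M^k_\rho(d^k)\succeq-\frac{\epsilon}{2s}I$ if $\ell=2$. The gradient and Hessian tests then give the stated stationarity.

It remains to count updates. Let $\mathcal C_i$ and $\rho^i$ be the set and the selection after $i$ updates, and let $e_i=\inf_{\mathcal C_i}\cE\ge0$. By (D2), $\mathcal C_i$ contains some $\rho^*$ with $\cE(\rho^*)\le\Gamma$. So the selection is possible and $e_i\le\Gamma$.

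The sets $\mathcal C_i$ are convex and nested, so the midpoint of $\rho^i$ and $\rho^{i+1}$ lies in $\mathcal C_i$. On the test that caused update $i+1$, the models of $\rho^i$ and $\rho^{i+1}$ differ by more than $\delta$. Lemma~\ref{lem:convex} therefore yields
\[
e_i\le\frac{e_i+e_{i+1}}2+\frac{\delta^2}{16\Gamma}-\frac{\delta^2}{8\Gamma}.
\]
Hence $e_{i+1}\ge e_i+\delta^2/(8\Gamma)$, and there are at most $8\Gamma^2/\delta^2=2^{11}\Gamma^2/\epsilon^2$ updates. Adding the initial and the final evaluation gives \eqref{master}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:loss2} and \ref{thm:loss1}(i)]
Put $\nu=1$ if $\ell=1$. By \eqref{rep}, property (D1) holds with $B=Vs^{\ell-1+\nu}$.

To verify (D2), round each $a_i$ to a point $\hat a_i\in\mathcal N$ within distance $\eta$. Give probability $|w_i|/V$ to the atom ${\rm sign}(w_i)Vu(\cdot\,;\hat a_i)$, and split any remaining mass equally between two opposite atoms. The mean atom is $\hat h=\sum_iw_iu(\cdot\,;\hat a_i)$, and the model error is $\cR_{x^k}(g+h-\hat h)$. By \eqref{rep}, the tests of $\cR_{x^k}(h-\hat h)$ are at most $2V\kappa\eta^\nu=\delta/2$ in absolute value. If $\ell=2$, those of $\cR_{x^k}g$ are at most $Ls^2=\delta/2$. Every density has entropy at most
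\[
K=\ln(2|\mathcal N|)=\cO\big(\nu^{-1}q\ln(V\kappa/\epsilon)\big).
\]
So the dictionary is admissible, with $\Gamma^2=V^2s^{2(\ell-1+\nu)}K$.

For $\ell=2$ we have $\Gamma^2\le V^2\epsilon^{1+\nu}K$ and $\epsilon/s=\sqrt{32L\epsilon}\le\epsilon_H$. Theorem~\ref{thm:loss2} follows from \eqref{master}. For $\ell=1$, substitute $s=\min\{1,(\Delta\epsilon/(V^2K))^{1/3}\}$ in \eqref{master}.
\end{proof}

For the lower bound we use the following consequence of the main result of \cite{GD7}.

\medskip\noindent\textbf{Fact.} \emph{There are $c_*,\gamma_*>0$ such that, for $0<\gamma\le\gamma_*$, no deterministic method using fewer than $c_*\gamma^{-2}$ first-order evaluations finds a $\gamma$-FOSP of every $F:\bR^7\to\bR$ with a $1$-Lipschitz gradient and $F(0)-\inf F\le1$.}
\medskip

The reduction rests on two observations. First, $N$ evaluations see only $\cO(N)$ coefficients per level of a multilevel spline expansion. Second, a vector with so few nonzero entries is a combination of small total weight of sign patterns from a short list.

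\begin{proof}[Proof of Theorem~\ref{thm:loss1}(ii)]
Put $\lambda=\ln(1/\epsilon)$ and
\[
b=\lfloor c_2q/\lambda\rfloor,\quad N=\big\lfloor c\min\{q^{1/3}\epsilon^{-4/3},\epsilon^{-2}\}/\lambda\big\rfloor,\quad W=\lambda\sqrt{1+N/b},\quad\gamma=4\epsilon\sqrt W/c_1.
\]
The small absolute constants $c_1,c_2\le1$ are fixed below, independently of $c$. We assume $q\ge\lambda/c_2$, so that $b\ge c_2q/(2\lambda)$ and $b\ge1$. Then
\begin{equation}\label{Ngamma}
N\gamma^2\le C\big(\epsilon^2\lambda N+\epsilon^2\lambda N^{3/2}b^{-1/2}\big)\le C(c+c^{3/2}).
\end{equation}
In particular $\gamma\to0$ as $\epsilon\to0$. Also $\gamma\ge\epsilon$.

\emph{Step 1: truncation.} Let $F$ be as in the Fact. After one evaluation we may assume that $F(0)=0$. Let $F_1(y)=F(y)+\gamma^2\|y\|^2/32$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,(2-t)_+\}$, and set $\hat F=\chi\circ F_1-3/2$.

The function $\hat F$ is bounded by $5/2$ in absolute value and vanishes for $\|y\|\ge10/\gamma$. Since $F_1\ge-1$ has a $2$-Lipschitz gradient, $\|\nabla F_1\|^2\le4(F_1+1)\le12$ wherever $F_1\le2$. Hence $\nabla\hat F$ is $14$-Lipschitz. If $\hat F(y)\le\hat F(0)+1$, then $F_1(y)\le1$, so that $\|y\|\le8/\gamma$ and $\nabla\hat F(y)=\nabla F(y)+\gamma^2y/16$. Thus
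\begin{equation}\label{back}
\hat F(y)\le\hat F(0)+1\ \text{ and }\ \|\nabla\hat F(y)\|\le\gamma/2\quad\Longrightarrow\quad\|\nabla F(y)\|\le\gamma.
\end{equation}

\emph{Step 2: splines.} Let $\mathsf B$ be the centered tensor-product cubic B-spline on $\bR^7$, which is $C^2$ and supported in $[-2,2]^7$. Set
\[
Q_j(y)=\sum_{z\in\mathbb Z^7}\hat F(2^{-j}z)\,\mathsf B(2^jy-z).
\]
This scheme is local and reproduces affine functions. So $|Q_j-\hat F|\le C4^{-j}$ and $\|\nabla Q_j-\nabla\hat F\|\le C2^{-j}$. Fix $J\le C\lambda$, independent of $F$, such that $Q:=Q_J$ satisfies $|Q-\hat F|\le1/2$ and $\|\nabla Q-\nabla\hat F\|\le\gamma/4$.

The refinement equation of $\mathsf B$ writes $Q_{j-1}$ in the basis of level $j$, with the masks $(1,6,1)/8$ and $(1,1)/2$ in each coordinate. Its coefficient at $z$ is therefore a symmetric average of values of $\hat F$ around $2^{-j}z$, which differs from $\hat F(2^{-j}z)$ by $\cO(4^{-j})$. Telescoping gives
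\begin{equation}\label{multi}
Q(y)=\sum_{j=0}^J4^{-j}\sum_zc_{j,z}\,\mathsf B(2^jy-z),\qquad|c_{j,z}|\le C.
\end{equation}
Here $c_{j,z}=0$ unless $\|2^{-j}z\|\le20/\gamma$. At each level we may thus let $z$ range over a fixed list of $M\le\epsilon^{-C}$ lattice points, where $M$ is a power of two.

\emph{Step 3: the loss.} Fix an $M\times M$ Hadamard matrix. Call $\xi\in\{\pm1\}^M$ a \emph{pattern} if $\{1,\dots,M\}$ splits into $b$ intervals, possibly empty, on each of which $\xi$ agrees with a row of the matrix or its negative. For each level $j$ and pattern $\xi$, let
\[
U_{j,\xi}(y)=4^{-j}\sum_z\xi_z\mathsf B(2^jy-z).
\]
The gradients and Hessians of these functions are bounded by an absolute constant $C'$. Their number is at most $(J+1)(2M(M+1))^b$, which is at most $2^q$ when $c_2$ is small.

By a volume argument, the unit ball of $\bR^q$ contains $2^q$ points at mutual distance at least $1/2$. Assign distinct such points $a$ to the pairs $(j,\xi)$, let $\mathcal A$ be the set of assigned points, and define
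\[
u(x;a)=(W/C')\,U_{j,\xi}(x/\sqrt W).
\]
The gradient $\nabla_xu$ is $1$-Lipschitz in $x$ and has norm at most $\sqrt W$. It is therefore $4\sqrt W$-Lipschitz in $a$, and $4\sqrt W\le\gamma/\epsilon\le1/\epsilon$. So Assumption~\ref{as:loss} holds on $\Omega=\bR^7$. This loss does not depend on $F$.

\emph{Step 4: sparse expansions have small weight.} Let $\mathbf c\in\bR^M$ have at most $CN$ nonzero entries, each bounded by $C$. Split $\{1,\dots,M\}$ into $b$ intervals $I$ that each contain at most $\lceil CN/b\rceil$ of them. Then $\|\mathbf c1_I\|\le W':=C\sqrt{1+N/b}$.

Expand $\mathbf c1_I$ in the rows of the Hadamard matrix. By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients have $\ell_1$ norm at most $\|\mathbf c1_I\|$. Hence $\mathbf c1_I/W'$ is the mean of a random signed row. Draw such a row for each $I$ and use it on $I$. The result is a random pattern with mean $\mathbf c/W'$.

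Now let $Q'$ be obtained from \eqref{multi} by keeping at most $CN$ terms at each level. Summing over the levels, we see that $Q'$ is a combination of the $U_{j,\xi}$ with total weight at most $CW$. Also $|Q'|\le C$. For small $c_1$, the function $f(x)=c_1Q'(x/\sqrt W)$ is therefore a problem with loss $u$, starting point $x^0=0$ and $V=\Delta=1$.

\emph{Step 5: reduction.} Suppose that a deterministic method solves all such problems within $N$ evaluations. Run it for at most $N$ evaluations on $c_1Q(x/\sqrt W)$. Each evaluation costs at most $5^7$ values of $F$.

In the variable $y=x/\sqrt W$, let $X$ consist of $0$, the queried points, and the output if there is one. Let $Q'$ keep exactly the terms of \eqref{multi} whose supports meet $X$. There are at most $5^7(N+2)$ of them at each level, and $Q'=Q$ near $X$. The run is thus identical to the run on $c_1Q'(x/\sqrt W)$, which is a valid problem by Step 4.

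So the method does stop, at a point $y$ with $Q(y)\le Q(0)$ and $\|\nabla Q(y)\|\le\epsilon\sqrt W/c_1=\gamma/4$. By Step 2 and \eqref{back}, $y$ is a $\gamma$-FOSP of $F$. We have used at most $1+5^7N$ evaluations of $F$. For small $c$, this and \eqref{Ngamma} contradict the Fact.
\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:ridge}}\label{sec:proof2}

Write $G_y\phi(t)=\bE\phi(t+\sqrt y\,\zeta)$ with $\zeta\sim N(0,1)$. The following lemma splits a function $\phi$ into scales.

\begin{lemma}\label{lem:scales}
Every $\phi$ as in Assumption~\ref{as:ridge}(b) has an extension to $\bR$ with
\begin{equation}\label{heat}
|(\phi-G_y\phi)'|\le Cy^{(1+\nu)/2},\qquad|(\phi-G_y\phi)''|\le Cy^{\nu/2}\qquad(y>0).
\end{equation}
Moreover, $G_{3\sigma_J^2}\phi=\sum_{j=0}^JG_{3\sigma_j^2}\psi_j$, where each $\psi_j'$ has period $4$ and $|\psi_j'|\le C_0\sigma_j^{1+\nu}$ for an absolute constant $C_0$.
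\end{lemma}

\begin{proof}
On $[1,3]$ let $\phi'$ be the cubic with value and slope $(\phi'(1),\phi''(1))$ at $1$ and $(\phi'(-1),\phi''(-1))$ at $3$. Extend $\phi'$ with period $4$. Then $|\phi'|\le C$, and $\phi''$ is $\nu$-H\"older on $\bR$ with an absolute constant. This gives the second bound in \eqref{heat}. The first follows from $|\phi'(t+z)-\phi'(t)-\phi''(t)z|\le C|z|^{1+\nu}$ and $\bE\zeta=0$.

Let $\psi_0=\phi$, and $\psi_j=\phi-G_{9\sigma_j^2}\phi$ for $j\ge1$. Then $G_{3\sigma_j^2}\psi_j=G_{3\sigma_j^2}\phi-G_{3\sigma_{j-1}^2}\phi$ for $j\ge1$, so the sum telescopes. The bound on $\psi_j'$ follows from \eqref{heat} and $|\phi'|\le C$.
\end{proof}

\begin{lemma}\label{lem:dict}
Suppose that Assumptions~\ref{as:basic} and \ref{as:ridge} hold. If $\ell=2$, suppose also that $\nu>0$ and $Ls^2\le\delta/2$. For a sufficiently large absolute constant $C_1$, the Gaussian dictionary is admissible with
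\begin{align}
B_j&=C_1Vs^{\ell-1}\sigma_j^{2+\nu-\ell}\min\{1,s/\sigma_j\},\label{Bj}\\
K_j&=\frac4{\sigma_j}+\frac{E_j}2\ln\big(1+\sigma_j^{-2}\big)+\frac q2\ln\Big(1+\frac{r_j^2}{q\sigma_j^2}\Big).\label{Kj}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and write $\sigma=\sigma_j$ and $r=r_j$. The moves have total length at most $P$, and $\Phi$ is $1$-Lipschitz along them. Consecutive anchors are more than $r/2$ apart, and $\|\Phi\|\le1$. So at most $E_j$ anchors are used. For $\|x-x^k\|\le s$ we have $\|\Phi(x)-z_e\|\le r/2+s\le r$. The second argument of $F_\theta$ in \eqref{atom} therefore lies in $[1,2]$.

\emph{Proof of (D1).} Let $\mathsf n_y$ be the density of $N(0,y)$. Then
\[
\partial_tF_\theta(t,y)=\sum_{b\in\mathbb Z}\xi_b\,\mathsf n_y(t-b-\omega),\qquad\partial_yF_\theta=\tfrac12\partial_t^2F_\theta.
\]
So all partial derivatives of $F_\theta$ of orders $1$ to $3$ are bounded on $\bR\times[1,2]$ by an absolute constant.

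Let $1\le i\le3$, and differentiate the two arguments of $F_\theta$ in \eqref{atom} $i$ times along unit vectors. The first gives $\alpha^Tv/\sigma$ for a fixed $v$ with $\|v\|\le1$. Under any density in $\cP_j$, this has $L^6$ norm at most $C\sigma^{-i}$. The second gives a number of size at most $C\sigma^{-i}$, because $\sigma\le\min\{1,r\}$.

By the chain rule and H\"older's inequality, the $i$th directional derivatives of the atom have $L^2$ norm at most $CV\sigma^{2+\nu-i}$. Now \eqref{L2} gives \eqref{Bj}. These derivatives are also dominated by a multiple of the integrable function $(1+\|\alpha\|)^3$, which justifies differentiation under the integral.

\emph{Proof of (D2).} By changing the sign of $\phi_i$ and adding a zero term if necessary, we may assume that $w_i\ge0$ and $\sum_iw_i=V$. Fix a finite part of the run and one term $(a,\phi)=(a_i,\phi_i)$. Let $\psi=\psi_j$ be given by Lemma~\ref{lem:scales}. Define a law for $\theta$ in which $(\omega,\xi)$, $\alpha$ and the $\beta_e$ are independent, as follows.
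\begin{itemize}
\item $\omega$ is uniform. Given $\omega$, the signs $\xi_b$ in one period are independent with mean $\psi'(\sigma(b+\omega))/(C_0\sigma^{1+\nu})$.
\item $\alpha\sim N(a,(\sigma/r)^2I)$.
\item $\beta_e\sim N(a^Tz_e,\sigma^2)$ for each anchor $z_e$ used so far. The remaining $\beta_e$ are distributed as under $\pi_j$.
\end{itemize}
Since $\sigma\le r$, we have $\bE(\alpha^Tv)^6\le\bE(1+\zeta)^6=76$ for $\|v\|\le1$. So the density of this law lies in $\cP_j$.

For $a\in\bR^q$ with $\|a\|\le1$, the relative entropy of $N(a,\tau^2I)$ with respect to $N(0,(\tau^2+1/q)I)$ is
\[
\frac q2\ln\Big(1+\frac1{q\tau^2}\Big)+\frac{q\tau^2+\|a\|^2}{2(\tau^2+1/q)}-\frac q2\ \le\ \frac q2\ln\Big(1+\frac1{q\tau^2}\Big).
\]
We apply this to $\alpha$, and in dimension one to each $\beta_e$. The pair $(\omega,\xi)$ contributes at most $(4/\sigma)\ln2$. So the law has relative entropy at most $K_j$.

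Next we compute the mean atom. By periodicity, the formula for the mean of $\xi_b$ holds for every $b\in\mathbb Z$. Averaging over $\omega$ gives
\[
\bE S_\theta(t)=\int_0^t\frac{\psi'(\sigma t')}{C_0\sigma^{1+\nu}}\,dt'=\frac{\psi(\sigma t)-\psi(0)}{C_0\sigma^{2+\nu}}.
\]
The first argument of $F_\theta$ in \eqref{atom} is Gaussian and independent of $S_\theta$. It has mean $a^T\Phi(x)/\sigma$ and variance $1+\|\Phi(x)-z_e\|^2/r^2$. This variance and the second argument add up to $3$. Hence, whichever anchor is current,
\[
\bE A^k_{j,\theta}(x)=V\big(G_{3\sigma^2}\psi(a^T\Phi(x))-\psi(0)\big).
\]

Let $\rho_j^*$ be the mixture of these densities over $i$ with probabilities $w_i/V$. By convexity, $\rho_j^*\in\cP_j$ and $\KL(\rho_j^*)\le K_j$. By Lemma~\ref{lem:scales}, the mean atoms of all layers add up to a constant plus
\[
\hat h(x)=\sum_iw_i\,(G_{3\sigma_J^2}\phi_i)(a_i^T\Phi(x)).
\]
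The model error is therefore $\cR_{x^k}(g+h-\hat h)$. From \eqref{heat} and the chain rule, $\|D^\ell(h-\hat h)\|\le CV\sigma_J^{2+\nu-\ell}$. By \eqref{rep} and \eqref{defJ}, the tests of $\cR_{x^k}(h-\hat h)$ are at most $\delta/2$ in absolute value. Those of $\cR_{x^k}g$ vanish if $\ell=1$, and are at most $Ls^2\le\delta/2$ if $\ell=2$.
\end{proof}

In the remaining proofs we use repeatedly that
\begin{equation}\label{elem}
\sigma^\tau\min\{1,s/\sigma\}\le s^\tau\qquad(0\le\tau\le1),
\end{equation}
and that the last term of \eqref{Kj} is at most $r_j^2/(2\sigma_j^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:ridge2}]
We have $Ls^2=\delta/2$, and $r_j\ge\sigma_j$ because $P\ge1$. So Lemma~\ref{lem:dict} applies. Since $\nu\ge1/2$ and $s\le\sqrt\epsilon$, the minimality of $J$ gives $1/\sigma_J\le CV^2/\epsilon$. In particular $J+1=\cO(\ln(V/\epsilon))$.

The choice of $r_j$ gives $E_j\le1+2(P/\sigma_j)^{2/3}$ and $r_j^2/\sigma_j^2\le4s^2/\sigma_j^2+(P/\sigma_j)^{2/3}$. Thus
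\[
B_j=C_1Vs\,\sigma_j^\nu\min\{1,s/\sigma_j\},\qquad\sqrt{K_j}=\tO\big(\sigma_j^{-1/2}+(P/\sigma_j)^{1/3}+s/\sigma_j\big).
\]
Applying \eqref{elem} with $\tau=\nu-1/2$ and with $\tau=\nu-1/3$, we get
\[
B_j\sigma_j^{-1/2}\le C_1Vs^{1/2+\nu},\qquad B_j(P/\sigma_j)^{1/3}\le C_1VP^{1/3}s^{2/3+\nu}.
\]
By \eqref{defJ}, we also have $B_js/\sigma_j\le C_1Vs^2\sigma_J^{\nu-1}\le\epsilon s/\sigma_J\le CV^2s$. We sum over $j$ and use $s^2\le\epsilon$ and $P=8\Delta/\epsilon$ to find
\[
\Gamma^2/\epsilon^2=\tO\big(V^2\epsilon^{\nu-3/2}+V^2\Delta^{2/3}\epsilon^{\nu-2}+V^4\epsilon^{-1}\big).
\]
The first term is dominated by the second. Since $\epsilon/s\le\epsilon_H$, Theorem~\ref{thm:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge1}]
Here $E_j=1$, $J+1=\cO(\ln(V/\epsilon))$, and $B_j=C_1V\sigma_j^{1+\nu}\min\{1,s/\sigma_j\}$.

(i) By \eqref{Kj}, $K_j\le13/\sigma_j^2$. So \eqref{elem} gives $\Gamma=\tO(Vs^\nu)$. For the stated $s$, both $1/(\epsilon s)$ and $s^{2\nu}/\epsilon^2$ equal $\epsilon^{-(2+2\nu)/(1+2\nu)}$. The claim follows from \eqref{master}.

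(ii) We first bound the number of added directions. The first two paragraphs of the proof of Theorem~\ref{thm:basic} apply within $x^0+\mathcal S$. So at \textbf{Stop} we have $f(x)\le f(x^k)$, and the projection of $\nabla f(x)$ onto $\mathcal S$ has norm at most $\epsilon$. An added direction $v$ thus satisfies $v^T\nabla f(x)\le-\epsilon$.

As $\Phi$ is affine, the second derivative of $f$ along $v$ is bounded on $\Omega$ by
\[
L_v=\sum_i|w_i|\,(a_i^TD\Phi\,v)^2.
\]
The added directions are orthonormal and $\|D\Phi^Ta_i\|\le1$, so $\sum_vL_v\le V$.

As long as the segment from $x$ to $x+tv$ lies in $\Omega$, we have $f(x+tv)\le f(x)-t\epsilon+L_vt^2/2$. By continuation, the segment stays in $\cL$ and \eqref{ls} holds for all $t\le\epsilon/L_v$. In particular the first trial succeeds, and $L_v>0$ because $f$ is bounded below. Inequality \eqref{ls} fails for $t>2\Delta/\epsilon$. So the search takes $\cO(\ln(V\Delta/\epsilon))$ evaluations, ends with $t\ge\epsilon/(2L_v)$, and lowers $f$ by at least $\epsilon^2/(4L_v)$.

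If $N$ directions are added, the Cauchy--Schwarz inequality now gives
\[
\Delta\ge\frac{\epsilon^2}4\sum_v\frac1{L_v}\ge\frac{\epsilon^2N^2}{4V}.
\]
Hence $N\le2\sqrt{V\Delta}/\epsilon$, and the Gram--Schmidt basis never has more than $\bar q$ vectors.

Next we bound the number of updates. Enlarging the basis does not change the padded coordinates $\hat\Phi(x)$ of points of the earlier affine subspaces, so all stored constraints keep their meaning. Given a finite part of the run, let $\hat a_i\in\bR^{\bar q}$ list the inner products of $a_i$ with the basis built by its end, padded with zeros. Then $\|\hat a_i\|\le1$, and $a_i^T\Phi(x)=\hat a_i^T\hat\Phi(x)$ on every affine subspace used in that part. Lemma~\ref{lem:dict} therefore holds for the restricted steps and tests, with $(\hat\Phi,\hat a_i,\bar q)$ in place of $(\Phi,a_i,q)$. By the proof of Theorem~\ref{thm:basic}, the moves and updates of the whole run are bounded by \eqref{master}.

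Finally, \eqref{Kj} gives
\[
\sqrt{K_j}=\tO\big(\sigma_j^{-1/2}+\min\{\bar q^{1/2},\sigma_j^{-1}\}\big)=\tO\big(\sigma_j^{-1/2}+\bar q^{(1-\nu)/2}\sigma_j^{-\nu}\big).
\]
By \eqref{elem} with $\tau=1/2+\nu$ and with $\tau=1$, we get $\Gamma=\tO(Vs^{1/2+\nu}+Vs\,\bar q^{(1-\nu)/2})$. The total number of evaluations is thus
\[
\tO\Big(\bar q+\frac\Delta{\epsilon s}+\frac{V^2s^{1+2\nu}}{\epsilon^2}+\frac{V^2s^2\bar q^{\,1-\nu}}{\epsilon^2}\Big).
\]
For $s=\epsilon^{(2-\nu)/3}$, the second term equals $\Delta\epsilon^{-(5-\nu)/3}$ and the fourth is $\cO(V^{5/2}\Delta^{1/2}\epsilon^{-(5-\nu)/3})$. Because $s\le\sqrt\epsilon$, the other two are $\cO(V^2\Delta^{1/2}\epsilon^{-3/2})$. Since $3/2\le(5-\nu)/3$, statement (ii) follows.
\end{proof}

\end{document}
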